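\documentclass[twocolumn,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hx}{\mathcal{H}_{\xi}}

\begin{document}

\title{On the tail index of Generative Adversarial Networks:\\ a proof from the definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\twocolumn[
\begin{@twocolumnfalse}
\maketitle
\begin{abstract}
A Generative Adversarial Network produces samples by applying a Lipschitz function to a random prior. Oriol and Miot showed that, for a family of priors including the Gaussian one, the output never has a positive extreme value index. Their proof rests on a theorem of Balkema and de Haan, and the shorter argument through moments rests on Gnedenko's theorem. We prove the result in a few lines from the definition of a domain of attraction, with no theorem of Extreme Value Theory and no regular variation. A quantile of the maximum of $2^j$ generated samples grows at most linearly in $j$, whereas a positive index would make it grow exponentially.
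\end{abstract}
\vspace{1em}
\end{@twocolumnfalse}
]

\section{Introduction}
The usual neural networks are Lipschitz functions, so the tails of a GAN are constrained by those of its prior. This has been expressed through moments in \cite{Wiese2019}, for normalizing flows in \cite{Jaini2020}, and through concentration of measure in \cite{Tam2025}. In the language of Extreme Value Theory, Huster et al.\ \cite{Huster2021} treated piecewise linear generators. Oriol and Miot \cite[Theorem 3]{Oriol2021} then showed that, for a Lipschitz generator and a prior of Gaussian type, the tail index $\xi$ is at most $0$ whenever it exists. They compute a limit of conditional moments, using a decomposition of level sets, integration by parts and hyperspherical coordinates, and compare it with the value given by a theorem of \cite{Balkema1974}.

The shortest route we know in the earlier literature combines two facts. Lipschitz maps preserve finite moments \cite[Proposition 2]{Wiese2019}, and a distribution with index $\xi>0$ has infinite moments of all orders above $1/\xi$. The second fact carries the whole difficulty. It is usually deduced from Gnedenko's theorem \cite{Gnedenko1943}, which says that the tail is regularly varying. Its textbook proof (see \cite[Chapter 1 and Appendix B]{deHaan2006}) has four steps:
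\begin{itemize}
\item[(i)] turn the convergence of maxima into a limit for quantiles along a real parameter,
\item[(ii)] show that the ratio of the quantile to the scaling constant tends to $1/\xi$, so that the centring can be removed,
\item[(iii)] invert the quantile function to get regular variation of the tail,
\item[(iv)] bound the tail below by a power, using Potter's inequalities, and integrate.
\end{itemize}
Here we need step (i) only for three quantiles and along the integers. The ratio test replaces the other three steps, and the normalising constants are never identified.

The ingredients are classical. Quotients of quantile differences go back to de Haan \cite{deHaan1970} (see \cite{Barbe2008} for an elementary account). The quotient (\ref{eq:ratio}) below underlies the estimator of Pickands \cite{Pickands1975}, and following it along a geometric sequence is also how step (ii) begins in \cite[Section 1.2]{deHaan2006}. The linear bound on the generator is used as in \cite{Wiese2019}. Our contribution is to observe that this quotient and Markov's inequality already prove the theorem.\\

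\underline{Notations}. Throughout the paper:
\begin{itemize}
\item[-] $d\geq 1$ and $k\geq 0$ are integers, and $\norm{\cdot}$ is the Euclidean norm on $\R^d$,
\item[-] $G_k^d$ is a random vector in $\R^d$ with density proportional to $\norm{x}^k e^{-\norm{x}^2/2}$,
\item[-] $f:\R^d\to\R$ is Lipschitz with constant $L$,
\item[-] $Y=f(G_k^d)$ and $F(t)=\mathbb{P}(Y\leq t)$, so that $F^n$ is the distribution function of the maximum of $n$ independent copies of $Y$.
\end{itemize}

\section{Limitations through an exponential moment}
We first check that the maximum of $n$ generated samples is typically at most of order $\log n$.

\begin{definition}
For $n\geq 1$, let
$$
q_n=\min\{t\in\R \;:\; F(t)^n\geq 1/e\}\text{ .}
$$
\end{definition}

The minimum exists because $F^n$ is a distribution function. The sequence $(q_n)$ is non-decreasing, and
\begin{equation}\label{eq:inverse}
q_n\leq t \iff F(t)^n\geq 1/e\text{ .}
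\end{equation}

\begin{lem}\label{lem:log}
The constant $K=\E[e^Y]$ is finite, and $q_n\leq\log(2Kn)$ for all $n\geq 1$.
\end{lem}

\begin{proof}
We have $f(x)\leq f(0)+L\norm{x}$, and $\norm{x}^k e^{L\norm{x}-\norm{x}^2/2}$ is integrable on $\R^d$, so $K<\infty$. At $t=\log(2Kn)$, Markov's inequality gives $1-F(t)\leq Ke^{-t}=\frac{1}{2n}$. Hence $F(t)^n\geq(1-\frac{1}{2n})^n\geq\frac12>\frac1e$.
\end{proof}

\section{Limitations through doubling the sample size}
We now compare the maxima of $n$, $2n$ and $4n$ samples to obtain the main theorem.

\begin{definition}\label{def:doa}
For $\xi\in\R$ and $1+\xi x>0$, let
$$
\Hx(x)=\exp\left(-(1+\xi x)^{-1/\xi}\right)\text{ ,}
$$
read as $\exp(-e^{-x})$ if $\xi=0$. We write $Y\in\D(\Hx)$ if there are $a_n>0$ and $b_n\in\R$ such that
$$
\lim_{n\to\infty}F(b_n+a_nx)^n=\Hx(x)
$$
whenever $1+\xi x>0$.
\end{definition}

\begin{thm}[Oriol and Miot \cite{Oriol2021}]\label{thm:main}
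Let $d\geq 1$, $k\in\N$, and let $f:\R^d\to\R$ be Lipschitz. If $f(G_k^d)\in\D(\Hx)$, then $\xi\leq 0$.
\end{thm}

\begin{proof}
Suppose that $\xi>0$, and let $r\in\{1,2,4\}$. By Definition \ref{def:doa}, for $x>-1/\xi$,
$$
F(b_n+a_nx)^{rn}\longrightarrow \Hx(x)^r\text{ .}
$$
The limit is strictly increasing in $x$ and equals $1/e$ at $x_r=(r^\xi-1)/\xi$. So by (\ref{eq:inverse}), for each small $\epsilon>0$ and all large $n$,
$$
x_r-\epsilon<\frac{q_{rn}-b_n}{a_n}\leq x_r+\epsilon\text{ .}
$$
Thus $(q_{rn}-b_n)/a_n\to x_r$. It follows that $q_{2n}>q_n$ for large $n$, and that
\begin{equation}\label{eq:ratio}
\frac{q_{4n}-q_{2n}}{q_{2n}-q_n}\longrightarrow\frac{4^\xi-2^\xi}{2^\xi-1}=2^\xi\text{ .}
\end{equation}
Take $n=2^j$. The gaps $\delta_j=q_{2^{j+1}}-q_{2^j}$ are eventually positive and $\delta_{j+1}/\delta_j\to 2^\xi>1$, so they grow exponentially in $j$. But Lemma \ref{lem:log} gives $\delta_j\leq q_{2^{j+1}}-q_1=O(j)$, a contradiction.
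\end{proof}

The statement in \cite{Oriol2021} also asks that $f$ be $\mathcal{C}^1$ almost everywhere, which we did not use. The proof covers all $d$ and $k$ at once, and needs no separate case when $Y$ is bounded or has atoms. We close with two variants, neither of which is needed for Theorem \ref{thm:main}.

\medskip
\noindent\textbf{Other priors.}
Replace $G_k^d$ by any random vector $Z$ with $\E\norm{Z}^p<\infty$ for some $p>0$. Then $K_p=1+\E|f(Z)|^p$ is finite, and Markov's inequality gives $q_n\leq(2K_pn)^{1/p}$ as in Lemma \ref{lem:log}. So $\delta_j=O(2^{j/p})$. If $f(Z)\in\D(\Hx)$ with $\xi>0$, then (\ref{eq:ratio}) gives $\delta_j^{1/j}\to2^\xi$, and we recover the classical bound
$$
\xi\leq 1/p\text{ .}
$$

\medskip
\noindent\textbf{Excesses over a threshold.}
In \cite{Huster2021} the tail index is introduced through excesses rather than maxima. Let $\bar F=1-F$ and $u^*=\sup\{u:\bar F(u)>0\}$. In this form, $Y$ has index $\xi>0$ if, for some positive function $\sigma$ and all $x\geq0$,
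$$
\lim_{u\uparrow u^*}\frac{\bar F(u+x\sigma(u))}{\bar F(u)}=(1+\xi x)^{-1/\xi}\text{ .}
$$
This is equivalent to Definition \ref{def:doa} by \cite{Balkema1974} and \cite{Pickands1975}, but our argument also applies to it directly. The limit equals $1/r$ at $x_r$. Set $u_{j+1}=u_j+x_2\sigma(u_j)$, starting from $u_0<u^*$ so high that every ratio $\bar F(u_{j+1})/\bar F(u_j)$ lies in $[\frac13,\frac23]$. Then $\bar F(u_j)$ is positive and tends to $0$, so $u_j\uparrow u^*$ and these ratios tend to $\frac12$. Hence $\bar F(u_{j+2})/\bar F(u_j)\to\frac14$, and monotonicity gives $(u_{j+2}-u_j)/\sigma(u_j)\to x_4$. Therefore
$$
\frac{u_{j+2}-u_{j+1}}{u_{j+1}-u_j}\longrightarrow\frac{x_4-x_2}{x_2}=2^\xi>1\text{ ,}
$$
and $u_j$ grows exponentially. This is impossible, since $3^{-j}\bar F(u_0)\leq\bar F(u_j)\leq Ke^{-u_j}$ gives $u_j=O(j)$.

\section{Conclusion and future work}
The theorem of Oriol and Miot comes down to two incompatible growth rates for a single sequence of quantiles. The generator and the prior enter only through one expectation, and the domain of attraction only through its definition. Our argument bounds the tail index when there is one. It does not address the question, raised in \cite{Oriol2021}, of which generators produce a distribution that has a tail index.

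\begin{thebibliography}{10}

\bibitem{Balkema1974}
A.~A. Balkema and Laurens de Haan.
\newblock Residual life time at great age.
\newblock {\em The Annals of Probability}, 1974.

\bibitem{Barbe2008}
Philippe Barbe.
\newblock An elementary approach to extreme values theory.
\newblock arXiv:0811.0753, 2008.

\bibitem{deHaan1970}
Laurens de Haan.
\newblock {\em On Regular Variation and its Application to the Weak Convergence of Sample Extremes}.
\newblock Mathematical Centre Tracts 32, Amsterdam, 1970.

\bibitem{deHaan2006}
Laurens de Haan and Ana Ferreira.
\newblock {\em Extreme Value Theory: An Introduction}.
\newblock Springer, 2006.

\bibitem{Gnedenko1943}
Boris Gnedenko.
\newblock Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire.
\newblock {\em Annals of Mathematics}, 1943.

\bibitem{Huster2021}
Todd Huster, Jeremy Cohen, Zinan Lin, Kevin Chan, Charles Kamhoua, Nandi~O. Leslie, Cho-Yu~Jason Chiang, and Vyas Sekar.
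\newblock Pareto GAN: Extending the representational power of GANs to heavy-tailed distributions.
\newblock In {\em Proceedings of the 38th International Conference on Machine Learning}, 2021.

\bibitem{Jaini2020}
Priyank Jaini, Ivan Kobyzev, Yaoliang Yu, and Marcus Brubaker.
\newblock Tails of Lipschitz triangular flows.
\newblock In {\em Proceedings of the 37th International Conference on Machine Learning}, 2020.

\bibitem{Oriol2021}
Beno\^{\i}t Oriol and Alexandre Miot.
\newblock On some theoretical limitations of Generative Adversarial Networks.
\newblock arXiv:2110.10915, 2021.

\bibitem{Pickands1975}
James Pickands III.
\newblock Statistical inference using extreme order statistics.
\newblock {\em The Annals of Statistics}, 1975.

\bibitem{Tam2025}
Edric Tam and David~B. Dunson.
\newblock On the statistical capacity of deep generative models.
\newblock arXiv:2501.07763, 2025.

\bibitem{Wiese2019}
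Magnus Wiese, Robert Knobloch, and Ralf Korn.
\newblock Copula \& marginal flows: Disentangling the marginal from its joint.
\newblock arXiv:1907.03361, 2019.

\end{thebibliography}

\end{document}
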